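# Convexity of monotone chance constraints with independent random variables: a dimension-free critical level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion and Strugarek proved that a chance constraint $\mathbb P(\xi\le g(x))\ge p$ is convex for large $p$ if the $\xi_i$ are independent with suitably decreasing densities and the $g_i$ are $(-r)$-concave. We remove the restriction that every inequality has one random variable of its own. For independent positive random variables, the left-hand sides may be arbitrary nonnegative linear combinations, or any nondecreasing sublinear functions. Besides a tail condition, we need a generalized concavity of the transformed marginal distribution functions, which holds for many laws that are not log-concave. The critical probability level is explicit and depends neither on the number of random variables nor on the number or form of the inequalities. The earlier theorem, with its level, is a special case. Examples show that monotonicity cannot be dropped and that the tail condition alone yields no uniform level.

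*2020 Mathematics Subject Classification.* 90C15, 52A40.

*Key words and phrases.* Chance constraints, eventual convexity, generalized concavity, Prékopa's theorem, heavy tails.

## 1 Introduction

A chance constraint accepts a decision $x\in\mathbb R^n$ if

$$\mathbb P\big((x,\xi)\in S\big)\ge p. \tag{1}$$

Here $\xi$ is an $m$-dimensional random vector, $S\subseteq\mathbb R^n\times\mathbb R^m$ is usually given by a system of inequalities, and $p$ is a probability level close to one. By Prékopa's theorem ([13], Th. 10.2.1), the accepted decisions form a convex set if $S$ is convex and $\xi$ has a log-concave law. When one of these hypotheses fails, convexity may still hold for all sufficiently large $p$. This is called eventual convexity.

The basic result of this kind is due to Henrion and Strugarek ([6], Th. 3.2 of the preprint) and concerns the system $\xi_i\le g_i(x)$, $i=1,\dots,m$. Let the $\xi_i$ be independent with distribution functions $F_i$ and densities $f_i$ continuous on $(0,\infty)$. Let $t^{r_i+1}f_i(t)$ be strictly decreasing for $t>t_i^*>0$, and let $g_i$ be $(-r_i)$-concave, where $r_i>0$. Then the feasible set is convex for $p>\max_iF_i(t_i^*)$. The result admits heavy tails, and its level does not grow with $m$. Its proof needs the probability to be a product, so no inequality may contain two random variables and no two inequalities may share one.

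Our subject is the feasible set

$$M(p)=\{x\in\mathbb R^n\mid \mathbb P(h_i(\xi)\le g_i(x),\ i=1,\dots,\ell)\ge p\}, \tag{2}$$

where the $\xi_j$ are independent and positive and the $h_i$ are nondecreasing and sublinear. This includes $A\xi\le g(x)$ for every nonnegative matrix $A$, as well as longest paths in networks with random arc lengths.

**Example 1.1** *Let $\xi_1,\dots,\xi_m$ be independent demands with the log-logistic distribution function $t^5/(1+t^5)$, $t>0$. Require that*

$$\mathbb P(\xi_1+\dots+\xi_i\le g_i(x),\ i=1,\dots,m)\ge p,$$

*where each $1/g_i$ is positive and convex. The left-hand sides are dependent, their law is not log-concave, and the $g_i$ need not be concave. Neither theorem quoted above applies. We shall see that the feasible set is convex for all $p\ge0.945$, whatever the horizon $m$.*

Later work has extended [6] in several directions. Dependence in the system $\xi\le g(x)$ is treated in [7], [16], [18] and [10], assuming a generalized concavity of the copula. To use these results for (2), one would first have to establish such a property for the copula of $(h_i(\xi))_i$. Non-separable constraints are treated in [17] and [10] for elliptical laws, which have independent components only in the Gaussian case. The recent paper [19] verifies the hypotheses of [6] for generalized hyperbolic marginals and keeps the product structure. In convex geometry, [11] and [14] prove Brunn–Minkowski inequalities for product measures and (weakly) unconditional sets, assuming densities that decrease on entire half-lines. We know of no earlier result that gives eventual convexity of (2), uniformly in the dimension, from marginal conditions of the kind used here.

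We first prove a version of Prékopa's theorem for high probability levels (Theorem 3.4). It applies to convex sets $S$ that are monotone in the independent random variables. Log-concavity is replaced by two conditions on each marginal distribution function: it is $(-\alpha)$-concave for some $\alpha\ge0$, and its square root is concave above some level $q<1$. The critical level depends only on $\alpha$ and $q$. Applied to the variables $-\xi_j^{-r_j}$, this gives our main result on (2), Theorem 3.5, which contains the theorem of [6]. Section 4 computes levels and gives two counterexamples. Section 5 treats nonnegative random coefficients.

The proof uses the $L^2$ approach to Prékopa-type inequalities, see [1] and [2]. Estimating the resulting Bochner formula one coordinate at a time goes back at least to [4], and coordinatewise changes of metric on an orthant are used in [8] and [9]. The additional observation here is that, at a high probability level, few coordinate lines leave the event in (1) before reaching the tail of the distribution. By monotonicity, the loss on these lines is compensated by the off-diagonal terms of the Bochner formula.

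## 2 Notation

Vectors are ordered componentwise, and monotonicity of functions refers to this order. A set $S\subseteq\mathbb R^n\times\mathbb R^m$ is *monotone* if $(x,z)\in S$ and $z'\le z$ imply $(x,z')\in S$. A *monotone gauge* is a convex, positively homogeneous, nondecreasing function $h:(0,\infty)^m\to(0,\infty)$.

For $u>0$, put $\Lambda_s(u)=u^s/s$ if $s\ne0$, and $\Lambda_0(u)=\log u$.

**Definition 2.1** *A positive function $g$ on a convex set is $s$-concave if $\Lambda_s\circ g$ is concave.*

An $s$-concave function is $s'$-concave for all $s'\le s$. For $r>0$, $(-r)$-concavity means convexity of $g^{-r}$. As in [6], a density $f$ is called *$r$-decreasing* if it is continuous on $(0,\infty)$ and $t^rf(t)$ is strictly decreasing beyond some $t^*>0$.

Our hypothesis on the marginals is the following.

**Definition 2.2** *Let $\alpha\ge0$ and $0\le q<1$. A distribution function $G$ on $\mathbb R$ belongs to $\mathcal D(\alpha,q)$ if*

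1. *$G$ is $(-\alpha)$-concave on the interval $\{G>0\}$;*
2. *$\sqrt G$ is concave on the interval $\{G>q\}$.*

*For $r>0$, a positive random variable $\xi$ is of **type** $(r,\alpha,q)$ if the distribution function of $-\xi^{-r}$ belongs to $\mathcal D(\alpha,q)$.*

The classes grow with $\alpha$ and $q$, and the type is unchanged by positive scaling of $\xi$. Proposition 3.7 translates the definition into conditions on the density. The critical level will be

$$p^*(\alpha,q):=1-(1-q)\,\frac{e^{9/4}-1}{e^{9(\alpha+1/2)^2}-1}. \tag{3}$$

It satisfies $q\le p^*(\alpha,q)<1$ and $p^*(0,q)=q$.

Finally, $\Omega_d=(-\infty,0]^d$, and $\mu_d$ is the probability measure on $\Omega_d$ with density $e^{y_1+\dots+y_d}$. For $d=0$ this is a one-point space. Compactly supported functions on $\Omega_d$ need not vanish on its boundary.

## 3 A Dimension-Free Convexity Result

The first lemma is the dual form of a logarithmic Sobolev inequality, and it is tensorized in the usual way [3]. The exponential law does not satisfy such an inequality in general, so monotonicity is essential. For other logarithmic Sobolev inequalities under monotonicity restrictions, see [15].

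**Lemma 3.1** *Let $\Psi:\Omega_d\to\mathbb R$ be bounded and nondecreasing, and let $\omega:\Omega_d\to[0,1]$ be nonincreasing, both Borel. Then every compactly supported $v\in C^1(\Omega_d)$ satisfies*

$$\int\Psi v^2\omega\,d\mu_d\le9\int|\nabla v|^2\omega\,d\mu_d+\Big(\log\int e^\Psi d\mu_d\Big)\int v^2\omega\,d\mu_d .$$

**Proof.** The case $d=0$ is trivial. Let $d=1$. After adding a constant to $\Psi$, we may assume $\int e^\Psi d\mu_1=1$.

Suppose first that $\omega=1$. For all real $H,a,b$, with $H_+=\max\{H,0\}$,

$$Ha^2\le(e^H-1)b^2+(2+H_+)(a-b)^2. \tag{4}$$

Indeed, the right side minus the left side is a quadratic form in $(a,b)$ with a positive coefficient at $a^2$. For $H\ge0$ its determinant is $2(e^H-1-H)-H^2\ge0$. For $H\le0$ its determinant is $(2-H)(1+e^H)-4$, which is nonincreasing in $H$ and vanishes at $0$.

Put $\psi=v-v(0)$ and $I=\int v'^2d\mu_1$. Integrating (4) with $H=\Psi(y)$, $a=v(y)$ and $b=v(0)$ gives

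$$\int\Psi v^2d\mu_1\le\int(2+\Psi_+)\psi^2d\mu_1 .$$

Integration by parts yields $\int\psi^2d\mu_1=-2\int\psi\psi'd\mu_1$, and hence $\int\psi^2d\mu_1\le4I$. By the Cauchy–Schwarz inequality, $\psi(y)^2\le(e^{-y}-1)I$. Since $\Psi$ is nondecreasing, $e^{\Psi(y)}(1-e^y)\le1$. Thus, for $y<0$,

$$\Psi_+(y)\le-\log(1-e^y)\le\frac1{e^{-y}-1}.$$

It follows that $\Psi_+\psi^2\le I$, and altogether $\int\Psi v^2d\mu_1\le9I$.

For $b\le0$, apply this to $v(\cdot+b)$ and use $\Psi(\cdot+b)\le\Psi$. The result is

$$\int_{-\infty}^b\Psi v^2d\mu_1\le9\int_{-\infty}^bv'^2d\mu_1 .$$

Almost everywhere, $\omega$ is a mixture of indicator functions of such half-lines. This settles $d=1$.

For general $d$, put $\Psi_0=\Psi$ and $\Psi_j=\log\int e^{\Psi_{j-1}}d\mu_1(y_j)$. These functions are bounded and nondecreasing, and $\Psi_d=\log\int e^\Psi d\mu_d$. The one-dimensional case in the variable $y_j$ gives

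$$\int(\Psi_{j-1}-\Psi_j)v^2\omega\,d\mu_d\le9\int(\partial_jv)^2\omega\,d\mu_d .$$

Summing over $j$ completes the proof. ■

The next lemma is the standard $L^2$ argument (cf. [2]), adapted to an orthant. Subscripts on $W$, $V$ and $u$ denote partial derivatives. Let $\mathcal U$ be the space of functions in $C_c^\infty(\mathbb R^m)$ that are even in each variable.

**Lemma 3.2** *Let $W(\tau,y)\ge0$ be smooth on $\mathbb R\times\mathbb R^m$, with $W_\tau$ and $W_{\tau\tau}$ bounded. Put $J(\tau)=\int e^{-W(\tau,\cdot)}d\mu_m$. Fix $\tau$, and let $E$ denote expectation under $\nu=J(\tau)^{-1}e^{-W(\tau,\cdot)}\mu_m$. If*

$$\mathcal B(u):=E\Big[W_{\tau\tau}+2\sum_kW_{\tau k}u_k+\sum_{j,k}W_{jk}u_ju_k+\sum_{j,k}u_{jk}^2\Big]\ge0\qquad\forall u\in\mathcal U,$$

*then $(\log J)''(\tau)\le0$.*

**Proof.** Put $U=W(\tau,\cdot)-\sum_jy_j$ and $Lu=\Delta u-\langle\nabla U,\nabla u\rangle$. Let $u\in\mathcal U$. On the face $\{y_j=0\}$ we have $u_j=0$, and $u_{jk}=0$ for $k\ne j$. Therefore integration by parts gives, without boundary terms,

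$$E[\psi Lu]=-E\langle\nabla\psi,\nabla u\rangle\quad\text{for smooth }\psi,\qquad E[u_kLu_k]=-E|\nabla u_k|^2 .$$

Since $(Lu)_k=Lu_k-\sum_jW_{jk}u_j$, we obtain

$$E(Lu)^2=E\Big[\sum_{j,k}u_{jk}^2+\sum_{j,k}W_{jk}u_ju_k\Big].$$

With $R=W_\tau-EW_\tau$, differentiation under the integral sign and these identities give

$$-(\log J)''(\tau)=EW_{\tau\tau}-ER^2=\mathcal B(u)-E(R-Lu)^2 .$$

It remains to show that $R$ lies in the closure of $L\mathcal U$ in $L^2(\nu)$. As $ER=0$, it suffices that every $\psi\in L^2(\nu)$ orthogonal to $L\mathcal U$ be constant.

Extend $\psi$ and $U$ from $\Omega_m$ to $\mathbb R^m$ evenly in each variable. The extended $U$ is locally Lipschitz. Averaging a test function over the coordinate reflections shows that $\int_{\mathbb R^m}\psi\,Lu\,e^{-U}dy=0$ for all $u\in C_c^\infty(\mathbb R^m)$. Hence

$$\Delta(\psi e^{-U})=-\operatorname{div}(\psi e^{-U}\nabla U)\in H^{-1}_{\rm loc}.$$

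By interior regularity for the Laplacian, $\psi e^{-U}\in H^1_{\rm loc}$. So $\psi\in H^1_{\rm loc}$ and $\operatorname{div}(e^{-U}\nabla\psi)=0$ weakly. Testing with $\chi^2\psi$, where $\chi\in C_c^\infty(\mathbb R^m)$, gives

$$\int\chi^2|\nabla\psi|^2e^{-U}dy\le4\int|\nabla\chi|^2\psi^2e^{-U}dy .$$

Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, we find $\nabla\psi=0$. ■

We now introduce a model distribution. Given $\alpha\ge0$ and $0<q_1<q_2<1$, choose a smooth function $\theta:\mathbb R\to[-\frac12,\alpha]$ with

$$\theta=\alpha\ \text{ on }(-\infty,\log q_1],\qquad\theta=-\tfrac12\ \text{ on }[\log q_2,\infty).$$

Let $\zeta:\mathbb R\to\mathbb R$ solve

$$\zeta''=-\theta\zeta',\qquad\zeta'>0. \tag{5}$$

Then $\zeta(y)\to-\infty$ as $y\to-\infty$. We apply $\zeta$ to vectors componentwise, and $Y$ denotes a random vector with law $\mu_m$.

**Lemma 3.3** *Let $C\subseteq\mathbb R\times\mathbb R^m$ be closed, convex and monotone, and put $P(\tau)=\mathbb P((\tau,\zeta(Y))\in C)$. If $P(\tau)\ge p^*(\alpha,q_2)$ for all $\tau\in[0,1]$, then $\log P$ is concave on $[0,1]$.*

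**Proof.** For $N\in\mathbb N$, let $V$ be the convolution of $N(\operatorname{dist}(\cdot,C)-1/N)_+$ with a smooth probability density supported in the ball of radius $1/N$ about the origin. Then $V(\tau,w)$ is smooth, convex, nonnegative and nondecreasing in $w$. It has bounded first and second derivatives and vanishes on $C$. Outside $C$ it tends to infinity as $N\to\infty$.

Put $W(\tau,y)=V(\tau,\zeta(y))$. The corresponding functions $J$ converge pointwise to $P$. So it suffices to verify the hypothesis of Lemma 3.2 for fixed $N$ and $\tau\in[0,1]$.

We have $W_k\ge0$ and, by (5),

$$W_{\tau k}=V_{\tau k}\,\zeta'(y_k),\qquad W_{jk}=V_{jk}\,\zeta'(y_j)\zeta'(y_k)-\delta_{jk}\,\theta(y_k)W_k .$$

Convexity of $V$ therefore implies

$$\mathcal B(u)\ge\sum_kE\big[\,|\nabla u_k|^2-\theta(y_k)W_ku_k^2\,\big].$$

We show that each summand is nonnegative. Fix $k$, and write $v=u_k$ and $\omega=e^{-W(\tau,\cdot)}$. The claim is

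$$\int\theta(y_k)W_kv^2\omega\,d\mu_m\le\int|\nabla v|^2\omega\,d\mu_m. \tag{6}$$

Let $K=\{y\in\Omega_m\mid(\tau,\zeta(y))\in C\}$. Write $y=(y_k,y')$ with $y'\in\Omega_{m-1}$, and put

$$B=\{y'\in\Omega_{m-1}\mid(\log q_2,y')\notin K\}.$$

The indicator $1_B$ is nondecreasing. No point with $y'\in B$ and $y_k\ge\log q_2$ lies in $K$. Hence $(1-q_2)\mu_{m-1}(B)\le1-P(\tau)$, and (3) gives

$$\mu_{m-1}(B)\le\frac{e^{9/4}-1}{e^{9(\alpha+1/2)^2}-1}. \tag{7}$$

Define $X(y')=\alpha$ for $y'\in B$ and $X(y')=-\frac12$ otherwise. Then $\theta(y_k)W_k\le X(y')W_k$ on $\Omega_m$. For $y'\in B$ this follows from $\theta\le\alpha$. For $y'\notin B$, the function $W$ vanishes on the half-line $y_k\le\log q_2$, so $W_k=0$ there, while $\theta=-\frac12$ on the rest of the line.

We integrate by parts in $y_k$, using $W_k\omega=-\partial_k\omega$ and $v=0$ on $\{y_k=0\}$:

$$\begin{aligned}\int\theta(y_k)W_kv^2\omega\,d\mu_m&\le-\int Xv^2\,\partial_k\omega\,d\mu_m=\int X\,(v^2+2v\,\partial_kv)\,\omega\,d\mu_m\\&\le\int(\partial_kv)^2\omega\,d\mu_m+\int(X+X^2)v^2\omega\,d\mu_m .\end{aligned} \tag{8}$$

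The function

$$\Psi:=9(X+X^2)=-\tfrac94+9(\alpha+\tfrac12)^2\,1_B$$

is nondecreasing in $y'$, and (7) says that $\int e^\Psi d\mu_{m-1}\le1$. Apply Lemma 3.1 in the variables $y'$ for each fixed $y_k$, and then integrate over $y_k$. This gives

$$\int(X+X^2)v^2\omega\,d\mu_m\le\sum_{j\ne k}\int(\partial_jv)^2\omega\,d\mu_m .$$

Together with (8), this proves (6). ■

**Theorem 3.4** *Let $Z_1,\dots,Z_m$ be independent real random variables with distribution functions in $\mathcal D(\alpha,q)$. Let $S\subseteq\mathbb R^n\times\mathbb R^m$ be a convex, monotone Borel set, and put $\varphi(x)=\mathbb P((x,Z)\in S)$. If $\varphi(x_0),\varphi(x_1)>p^*(\alpha,q)$, then*

$$\varphi((1-\tau)x_0+\tau x_1)\ge\varphi(x_0)^{1-\tau}\varphi(x_1)^\tau\qquad\forall\tau\in[0,1].$$

**Proof.** Put $x_\tau=(1-\tau)x_0+\tau x_1$ and $p=\min\{\varphi(x_0),\varphi(x_1)\}$. Choose $q<q_1<q_2<1$ such that $p_2:=p^*(\alpha,q_2)<p$, and let $\zeta$ be as in (5).

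*First step: reduction to the model.* Let $G_j$ be the distribution function of $Z_j$, and let $Q_j(u)=\inf\{z\mid G_j(z)\ge u\}$ for $0<u<1$. Recall that $Q_j(u)\le z$ if and only if $u\le G_j(z)$. Consequently, if $G_j$ is $s$-concave on $\{G_j>a\}$, then $Q_j\circ\Lambda_s^{-1}$ has a convex epigraph over $\Lambda_s((a,1))$. So $Q_j(e^y)$ is a nondecreasing convex function of $\Lambda_{-\alpha}(e^y)$ for $y<0$. It is also a nondecreasing convex function of $e^{y/2}$ for $q<e^y<1$.

Define a nondecreasing function $c_j$ on $(-\infty,\zeta(0))$ by $c_j(\zeta(y))=Q_j(e^y)$. In the range $e^y<q_1$, $\zeta(y)$ is an increasing affine function of $\Lambda_{-\alpha}(e^y)$, so $c_j$ is convex there. Moreover, $e^{y/2}$ is a convex function of $\zeta(y)$, because $e^{y/2}/\zeta'(y)$ has logarithmic derivative $\frac12+\theta\ge0$. So $c_j$ is also convex in the range $q<e^y<1$. The two ranges overlap, and hence $c_j$ is convex.

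Write $c(w)=(c_j(w_j))_j$. The $e^{Y_j}$ are independent and uniform on $(0,1)$, so $c(\zeta(Y))$ has the law of $Z$. The set

$$C'=\{(\tau,w)\in[0,1]\times(-\infty,\zeta(0))^m\mid(x_\tau,c(w))\in S\}$$

is convex and monotone, because $S$ has these properties and the $c_j$ are convex and nondecreasing. The same holds for its closure $C$.

The sections of $C'$ at $\tau=0$ and $\tau=1$ are nonempty. By convexity, the section of $C$ at any $\tau\in(0,1)$ is then the closure of the section of $C'$. Boundaries of convex sets are Lebesgue null, and $\zeta(Y)$ has a density. With $P$ as in Lemma 3.3, we conclude that

$$P(\tau)=\varphi(x_\tau)\quad(0<\tau<1),\qquad P(0)\ge\varphi(x_0),\qquad P(1)\ge\varphi(x_1). \tag{9}$$

*Second step: the level is kept along the segment.* For $s\ge0$, put

$$\pi(s)=\inf_{0\le\tau\le1}\mathbb P\big((\tau,\zeta(Y)-s\mathbf 1)\in C\big),\qquad\mathbf 1=(1,\dots,1).$$

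The function $\pi$ is continuous, since translation of the density of $\zeta(Y)$ is continuous in $L^1$. By monotonicity, the sections of $C$ at $0$ and $1$ have a common point $w$. By convexity, $w$ lies in every intermediate section. Thus $\pi(s)\ge\mathbb P(\zeta(Y)\le w+s\mathbf 1)\to1$ as $s\to\infty$.

If $\pi(s)\ge p_2$, then Lemma 3.3 applies to $C+(0,s\mathbf 1)$. This set contains $C$, so its probabilities at $\tau=0$ and $\tau=1$ are at least $p$. The lemma then gives $\pi(s)\ge p$. In particular, $\pi$ never takes the value $p_2$. By continuity, $\pi(0)>p_2$.

Hence Lemma 3.3 applies to $C$ itself, and the assertion follows from (9). ■

We can now state the main result.

**Theorem 3.5** *In (2), assume the following:*

1. *The $\xi_j$ are independent, and $\xi_j$ is positive and of type $(r_j,\alpha,q)$ for some $r_j>0$.*
2. *Each $h_i$ is a monotone gauge.*
3. *Each $g_i:\mathbb R^n\to(0,\infty)$ is $(-\gamma_i)$-concave, where $0<\gamma_i\le r_j$ for every $j$ on which $h_i$ depends.*

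*Then $M(p)$ is convex for all $p>p^*(\alpha,q)$. Moreover, the probability in (2) is a log-concave function of $x$ on $M(p)$.*

**Proof.** For $z\in(-\infty,0)^m$, put $T(z)=((-z_j)^{-1/r_j})_j$. With $Z_j=-\xi_j^{-r_j}$, the probability in (2) equals $\mathbb P((x,Z)\in S)$, where

$$S=\{(x,z)\in\mathbb R^n\times(-\infty,0)^m\mid g_i(x)^{-\gamma_i}\le h_i(T(z))^{-\gamma_i},\ i=1,\dots,\ell\}.$$

This is a monotone Borel set, and the functions $g_i^{-\gamma_i}$ are convex. By Theorem 3.4, it suffices to prove that

$$z\mapsto h_i(T(z))^{-\gamma_i}\quad\text{is concave on }(-\infty,0)^m. \tag{10}$$

We drop the index $i$. Fix $\tau\in(0,1)$ and put $m_\gamma(a,a')=((1-\tau)a^{-\gamma}+\tau a'^{-\gamma})^{-1/\gamma}$. This mean is nonincreasing in $\gamma$. As a function of $(a,a')$, it is increasing, concave and positively homogeneous [5].

Let $t=T(z)$ and $t'=T(z')$, and let $(\beta,\beta')$ be the gradient of $m_\gamma$ at $(h(t),h(t'))$. Then $\beta,\beta'>0$ and $m_\gamma(a,a')\le\beta a+\beta'a'$ for all $a,a'>0$, with equality at $(h(t),h(t'))$. For every $j$ on which $h$ depends,

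$$T_j((1-\tau)z+\tau z')=m_{r_j}(t_j,t_j')\le m_\gamma(t_j,t_j')\le\beta t_j+\beta't_j'.$$

Since $h$ is nondecreasing and sublinear,

$$h\big(T((1-\tau)z+\tau z')\big)\le\beta h(t)+\beta'h(t')=m_\gamma(h(t),h(t')).$$

Raising this to the power $-\gamma$ gives (10). ■

**Remark 3.6** *The level $p^*(\alpha,q)$ does not depend on $n$, $m$, $\ell$, $h$ or $g$. The new content of both theorems is the case $\alpha>0$. For $\alpha=0$, the functions $y\mapsto Q_j(e^y)$ are convex, and one can apply Prékopa's theorem to the log-concave vector $Y$ at every level.*

The next statement connects Definition 2.2 with decreasing densities.

**Proposition 3.7** *Let $r>0$, $\alpha\ge 0$ and $t^*\ge b\ge0$. Let $\xi$ be a positive random variable whose distribution function $F$ vanishes on $(-\infty,b)$ and is positive on $(b,\infty)$, with a continuous derivative $f$ there. Assume that $F(t^*)<1$ and that*

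$$\frac{t^{r+1}f(t)}{F(t)^{1+\alpha}}\ \text{ is nonincreasing for }t>b,\qquad\frac{t^{r+1}f(t)}{\sqrt{F(t)}}\ \text{ is nonincreasing for }t>t^*. \tag{11}$$

*Then $\xi$ is of type $(r,\alpha,F(t^*))$. The second condition in (11) holds whenever $t^{r+1}f(t)$ is nonincreasing for $t>t^*$.*

**Proof.** Let $G$ be the distribution function of $-\xi^{-r}$. For $z<0$ we have $G(z)=F(t)$, where $t=(-z)^{-1/r}$ increases with $z$. For $t>b$,

$$(\Lambda_s\circ G)'(z)=r^{-1}t^{r+1}f(t)F(t)^{s-1}.$$

By (11), this nonnegative derivative is nonincreasing on the required ranges for $s=-\alpha$ and for $s=\frac12$. The function $G$ is right-continuous, continuous at $0$, and constant on $[0,\infty)$. So concavity extends to the whole intervals in Definition 2.2. The last assertion holds because $F$ is nondecreasing. ■

If $f$ is positive and continuously differentiable, put

$$\Theta(t)=\Big(r+1+\frac{tf'(t)}{f(t)}\Big)\frac{F(t)}{tf(t)} .$$

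Then (11) is equivalent to

$$\Theta\le1+\alpha\ \text{ on }(b,\infty),\qquad\Theta\le\tfrac12\ \text{ on }(t^*,\infty). \tag{12}$$

**Remark 3.8** *Theorem 3.5 contains the theorem of [6], including its level. Under the hypotheses recalled in Section 1, put $q=\max_iF_i(t_i^*)$ and $\tilde\xi_i=\max\{\xi_i,t_i^*\}$. Since $f_i>0$ beyond $t_i^*$, we have $q<1$. Proposition 3.7 with $b=t_i^*$ shows that $\tilde\xi_i$ is of type $(r_i,0,q)$. For $p>q$, both $\mathbb P(\xi\le g(x))\ge p$ and $\mathbb P(\tilde\xi\le g(x))\ge p$ force $g_i(x)>t_i^*$ for all $i$, so the two feasible sets coincide. It remains to take $h_i(t)=t_i$ and to recall that $p^*(0,q)=q$.*

For smooth densities that behave like a power at the origin, a finite $\alpha$ always exists.

**Corollary 3.9** *Let $r>0$. Consider a finite family of probability densities $f$ on $(0,\infty)$ that are positive, continuously differentiable and $(r+1)$-decreasing, and for which $tf'(t)/f(t)$ has a limit in $(-1,\infty)$ as $t\downarrow0$. Then there is $p^*<1$, depending only on $r$ and the family, such that*

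$$\{x\in\mathbb R^n\mid\mathbb P(A\xi\le g(x))\ge p\}$$

*is convex for all $p>p^*$. This holds for every number of independent components $\xi_j$ with densities from the family, every nonnegative matrix $A$, and every $g$ with $(-r)$-concave components.*

**Proof.** For each density, $\Theta$ is continuous on $(0,\infty)$ and nonpositive beyond $t^*$. Near $0$, the function $tf'/f$ is bounded and $(tf)'\ge\delta f$ for some $\delta>0$. Integration gives $tf\ge\delta F$ there. So $\Theta$ is bounded above, and (12) holds with $b=0$ and some finite $\alpha$. Take the largest $\alpha$ and the largest $F(t^*)$ in the family. Zero rows of $A$ can be omitted, and the other rows define monotone gauges. Now apply Theorem 3.5. ■

## 4 Examples

Table 1 lists types for three families. The first family consists of the variables $\Gamma_a^{1/b}$, where $\Gamma_a$ has the gamma distribution with shape $a>0$ and $b>0$. Up to scaling, it contains the exponential, Weibull, gamma, $\chi$, $\chi^2$, Maxwell and Rayleigh laws. For $r>b$, these laws are still covered by Corollary 3.9. We write $\Phi$ for the standard normal distribution function.

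Table 1: Types $(r,\alpha,q)$ of some distributions.

| Law | Range of $r$ | $\alpha$ | $q$ |
|---|---|---|---|
| $\Gamma_a^{1/b}$ | $0<r\le b$ | $r/(ab)$ | $\mathbb P(\Gamma_a\le a+r/b)$ |
| log-normal, $\operatorname{Var}\log\xi=\sigma^2$ | $r>0$ | $e^{r^2\sigma^2/2}-1$ | $\Phi(r\sigma)$ |
| log-logistic, $F(t)=t^b/(1+t^b)$ | $0<r<b$ | $r/b$ | $(b+2r)/(3b)$ |

**Proposition 4.1** *The laws in Table 1 have the stated types.*

**Proof.** We verify (12) on $(0,\infty)$. In the first row, replacing $r$ by $r/b$ reduces the claim to $b=1$ and $r\le1$. The power series of the incomplete gamma function gives

$$\Theta(t)=(r+a-t)\sum_{k\ge0}\frac{t^k}{a(a+1)\cdots(a+k)}=1+\sum_{k\ge0}\frac{(r-k)\,t^k}{a(a+1)\cdots(a+k)}\le1+\frac ra .$$

Moreover, $\Theta(t)\le0$ for $t\ge a+r$.

In the second row we may assume that $\log\xi$ has mean zero. Put $u=\sigma^{-1}\log t$ and $c=r\sigma$. Then $\Theta=(c-u)\Phi(u)/\Phi'(u)$, which is nonpositive for $u\ge c$. For $u<c$,

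$$\Theta=\int_0^\infty(c-u)e^{-(c-u)s}\,e^{cs-s^2/2}\,ds\le e^{c^2/2}.$$

In the third row, $tf=bF(1-F)$, and hence $\Theta=2-(1-r/b)/(1-F)$. This is at most $1+r/b$, and it is at most $\frac12$ when $F\ge(b+2r)/(3b)$. ■

Table 2 gives the resulting levels for $r=1$, that is, for convex functions $1/g_i$. Its last row proves the claim in Example 1.1.

Table 2: Levels (3) for $r=1$, rounded upwards.

| Law | $\alpha$ | $p^*$ |
|---|---|---|
| gamma, $a=10$ | $0.1$ | $0.883$ |
| gamma, $a=4$ | $0.25$ | $0.986$ |
| log-normal, $\sigma=0.5$ | $e^{1/8}-1$ | $0.928$ |
| log-logistic, $b=5$ | $0.2$ | $0.945$ |

The level (3) is of practical size only for small $\alpha$. For the exponential law with $r=1$, Table 1 gives $\alpha=1$ and $1-p^*\approx2\cdot10^{-9}$. We do not claim that (3) is optimal. However, the next example shows that $1-p^*$ must decay at least exponentially in $\alpha$. In particular, and in contrast to [6], no level depending only on $r$ and $q$ is valid once sums are admitted.

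**Example 4.2** *Let $d\in\mathbb N$ and $\alpha=32d$. There is an instance of Theorem 3.5 with variables of type $(1,\alpha,\frac12)$ in which $M(p)$ is not convex for some $p\ge1-(3/4)^{\alpha/32}$.*

To construct it, define the decreasing $C^1$ function

$$D(u)=\begin{cases}\alpha-1+(2u)^{-\alpha},&0<u\le\frac12,\\2\alpha(1-u),&\frac12\le u\le1.\end{cases}$$

Let $U$ be uniform on $(0,1)$, and put $1/\xi_1=\min\{2,\,1+2^{-\alpha}D(U)\}$. The distribution function $G$ of $-1/\xi_1$ vanishes below $-2$, is $C^1$ on $(-2,-1)$, and equals $1$ from $-1$ on. On $[-2,-1]$, the function $G^{-\alpha}$ is affine where $G\le\frac12$, and $G$ is affine where $G\ge\frac12$. Hence $G\in\mathcal D(\alpha,\frac12)$.

We have $\frac12\le\xi_1\le1$. The event $\{\xi_1>\frac12\}$ contains $\{U\ge\frac12\}$ and is contained in $\{U>\frac14\}$, so its probability $\beta$ lies in $[\frac12,\frac34]$. Since $1-\xi_1\le2^{-\alpha}D(U)$,

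$$\mathbb E\big[1-\xi_1\,\big|\,\xi_1>\tfrac12\big]\le2\Big(\alpha2^{-\alpha}+\int_{1/4}^\infty(4u)^{-\alpha}du\Big)\le\frac2\alpha=\frac1{16d}.$$

Let $H$ be the distribution function of a sum of $d$ independent copies of $\xi_1$, and put $\varepsilon=\beta^d$. Then $H(d)=1$ and $H(d-\frac12)\ge1-\varepsilon$. Markov's inequality, applied conditionally on all summands exceeding $\frac12$, gives $H(d-\frac14)\le1-\frac34\varepsilon$.

In (2), let $h_1(\xi)$ and $h_2(\xi)$ be two independent sums of this kind, and let $g_i(x)=e^{x_i}$. The point $(\log d,\log(d-\frac12))$ and the point with exchanged coordinates both lie in $M(1-\varepsilon)$. At their midpoint the probability is at most

$$H(d-\tfrac14)^2\le(1-\tfrac34\varepsilon)^2<1-\varepsilon,$$

because $\varepsilon\le\frac34$. So $M(1-\varepsilon)$ is not convex.

Monotonicity cannot be dropped either, even for linear left-hand sides.

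**Example 4.3** *There is a single density satisfying the hypotheses of Corollary 3.9 for every $r>0$ such that, if $A$ may have entries of both signs, convexity fails at levels arbitrarily close to $1$.*

Let $f_0$ be a smooth density with compact support in $(0,1)\cup(9,10)$ and mass $\frac12$ on each of these intervals. Put $\eta=2^{-48}$ and $f(t)=(1-\eta)f_0(t)+\eta e^{-t}$ for $t>0$. This density satisfies the hypotheses. Let $\xi_1,\dots,\xi_d$ be independent with density $f$, let $\bar\xi$ be their average, and put

$$H(s)=\mathbb P\big(\bar\xi\le s,\ \ \bar\xi-\xi_j\le6\ \ (j=1,\dots,d)\big).$$

Since $\mathbb E\xi_1<6$, we have $H(7)\ge\mathbb P(\bar\xi\le6)\to1$ as $d\to\infty$.

Suppose that $7<\bar\xi\le8.5$ and that $\bar\xi-\xi_j\le6$ for all $j$. Then all $\xi_j$ exceed $1$, so at least $d/16$ of them lie in $(1,9)$. Therefore

$$H(8.5)-H(7)\le2^d\eta^{d/16}=4^{-d}.$$

The event that all $\xi_j$ lie in $(9,10)$ shows that $H(10)-H(8.5)\ge3^{-d}$. For large $d$, it follows that

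$$p:=H(7)H(10)>H(8.5)^2\ge H(\sqrt{70})^2 .$$

Take two independent copies of the system, with $s=e^{x_1}$ in one and $s=e^{x_2}$ in the other. All right-hand sides are $(-r)$-concave. The points $(\log7,\log10)$ and $(\log10,\log7)$ are feasible at level $p$, but their midpoint is not. Finally, $p\to1$ as $d\to\infty$.

## 5 Chance constraints with nonnegative stochastic matrices

Theorem 3.4 also applies when random variables multiply functions of the decision. Consider

$$M(p)=\{x\in\mathbb R^n\mid\mathbb P(\Xi\,c(x)\le a(x))\ge p\}, \tag{13}$$

where $\Xi$ is a random matrix and $c$ and $a$ are vector-valued mappings on $\mathbb R^n$.

**Theorem 5.1** *Let $\xi_1,\dots,\xi_m$ be independent, positive and of type $(r,\alpha,q)$. Let each entry of $\Xi$ be zero or a monotone gauge of $\xi$. Assume that the components $a_i$ are concave, and that the components $c_l$ are nonnegative with $c_l^{r/(r+1)}$ convex. Then the set (13) is convex for all $p>p^*(\alpha,q)$.*

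**Proof.** Define $T$ and $Z$ as in the proof of Theorem 3.5, with all $r_j=r$. For a nonzero entry $\Xi_{il}=h_{il}(\xi)$, the function $w_{il}(z)=h_{il}(T(z))^{-r}$ is positive, and it is concave by (10). With $b_l=c_l^{r/(r+1)}$,

$$h_{il}(T(z))\,c_l(x)=b_l(x)^{1+1/r}\,w_{il}(z)^{-1/r}.$$

On $[0,\infty)\times(0,\infty)$, the function $(b,w)\mapsto b^{1+1/r}w^{-1/r}$ is convex, being the perspective of $b^{1+1/r}$. It is nondecreasing in $b$ and nonincreasing in $w$. So the displayed expression is jointly convex in $(x,z)$. It is also nondecreasing in $z$.

Consequently,

$$S=\Big\{(x,z)\in\mathbb R^n\times(-\infty,0)^m\ \Big|\ \sum_lh_{il}(T(z))\,c_l(x)\le a_i(x)\ \text{ for all }i\Big\}$$

is a convex, monotone Borel set, where the sums run over the nonzero entries. Theorem 3.4 gives the assertion. ■

The entries of $\Xi$ may be independent, but the rows may also share random factors. For $r=1$, the theorem covers the joint constraints $\sum_l\Xi_{il}x_l^2\le a_i(x)$. For every $r>0$, it covers the case where the $c_l$ are exponentials of affine functions, as in geometric programming. It does not cover the bilinear case $c(x)=x$.
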